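# On the limits of conic relaxations for sparse linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite relaxation of Dong, Chen and Linderoth for cardinality constrained regression is the first level of the Lasserre (sum-of-squares) hierarchy. We determine what the bounded levels of this hierarchy achieve for the Gaussian ensemble, when the numbers of observations, variables and nonzeros are proportional. Their limiting value is given by an explicit scalar variational formula. It equals the value of the first level with one added eigenvalue constraint. With noise, it lies strictly below the true optimum. Without noise, it yields a sharp threshold for recovery. For signals with nonzero entries $\pm1$ this threshold is strictly smaller than the Donoho–Tanner threshold, below which the Boolean relaxation of Pilanci, Wainwright and El Ghaoui fails. No complexity assumption is used.

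## 1. A hierarchy of convex relaxations for sparse linear regression

Given $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$ and $\rho\ge0$, the sparse linear regression problem is
$$
\nu_{\ell0}:=\min_{\|\beta\|_0\le k}f(\beta),\qquad f(\beta):=\|X\beta-y\|^2+\rho\|\beta\|^2 .
$$
The authors of [9] relax $(\beta,\beta\beta^T)$ to a pair $(b,B)$. In terms of $\Sigma=B-bb^T$, and with $0/0=0$, their relaxation reads
$$
\nu_{DCL}:=\min_{b,\ \Sigma\succeq0}\ f(b,\Sigma):=f(b)+\langle X^TX+\rho I,\Sigma\rangle
\quad\text{s.t.}\quad\sum_i\frac{b_i^2}{b_i^2+\Sigma_{ii}}\le k. \tag{DCL}
$$
Deleting the term $\langle X^TX,\Sigma\rangle$ gives the Boolean relaxation (PWG) of [19], with value $\nu_{PWG}$. Dong [8] proved that $\nu_{DCL}\ge\nu_{PWG}$, and found in simulations with Gaussian $X$ and $\pm1$ signals that (DCL) needs considerably fewer observations. This raises the question of how much can be gained by strengthening the relaxation further.

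The systematic way to strengthen it is Lasserre's hierarchy [17], whose use was already suggested in [19]. A *level-$d$ solution* is a linear functional $\tilde{\mathbb E}$ on polynomials in $(\beta,z)$ of degree at most $2d$ such that $\tilde{\mathbb E}1=1$ and
$$
\tilde{\mathbb E}q^2\ge0,\qquad
\tilde{\mathbb E}\Big[\Big(k-\sum_iz_i\Big)q^2\Big]\ge0,\qquad
\tilde{\mathbb E}[(z_i^2-z_i)q]=\tilde{\mathbb E}[(1-z_i)\beta_iq]=0
$$
whenever the degrees permit. The infimum $\nu_d$ of $\tilde{\mathbb E}f$ is the value of a semidefinite program of size $p^{O(d)}$.

Later relaxations fit into this picture. The $r$-variable constraints of [1] hold at level $r$, and the sparsity-cone relaxation of [14] is equivalent to (DCL) for this problem. The Gaussian guarantees for (PWG) in [19] and for the spartrahedron relaxation in [7] require $n\gtrsim k\log p$ and $n\gg k^2\log p$, respectively. For proportional $n,p,k$, exact asymptotics are known for the Lasso and for other convex penalties that do not depend on $X$ [3, 21]. They have also been predicted for semidefinite relaxations of synchronization [15]. We know of no such result for the hierarchy above.

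In this note we compute $\lim_{d\to\infty}\lim_{p\to\infty}\nu_d/p$, where the inner limit may be read as either an upper or a lower limit in probability. Section 2 gives a deterministic condition under which a feasible point of (DCL) extends to every bounded level. Section 3 contains the main results, which are the limiting value (Theorem 2) and the recovery threshold (Theorem 3).

We first record how the relaxations are ordered. The equality below is known [9, 13].

**Proposition 1.** $\nu_{PWG}\le\nu_{DCL}=\nu_1\le\nu_2\le\dots\le\nu_{\ell0}$.

*Proof.* Only the equality needs an argument. If a level-1 solution gives $\beta$ mean $b$ and covariance $\Sigma$, then $\tilde{\mathbb E}f=f(b,\Sigma)$. By Cauchy–Schwarz, $b_i^2=(\tilde{\mathbb E}z_i\beta_i)^2\le(b_i^2+\Sigma_{ii})\tilde{\mathbb E}z_i$, so $(b,\Sigma)$ is feasible in (DCL). Conversely, a feasible $(b,\Sigma)$ defines a level-1 solution through the substitution $z_i=b_i\beta_i/(b_i^2+\Sigma_{ii})$. ∎

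## 2. Certificate of extendability

Call a symmetric $p\times p$ matrix $M$ with unit diagonal *$L$-incoherent* if
$$
L^{-1}I\preceq M\preceq LI\qquad\text{and}\qquad|M_{il}|\le p^{-1/L}\quad(i\ne l).
$$
For $\pm1$ variables, the authors of [18] lift second moments to degree four. The authors of [11] construct solutions of high degree aligned with a uniformly random subspace. Kunisky [16, Theorem 1.12] lifts a deterministic $M$ to any degree, under conditions that force $\|M\circ M-I\|$ to be small. We need biased variables, and matrices with $\|M-I\|_F^2$ of order $p$, for which that norm is not small. The next result covers them.

**Theorem 1.** *Fix $d$ and $L$, and let $p$ be sufficiently large. For every $L$-incoherent $M$ and every $\gamma\in[-L,L]^p$ there is a linear functional $\tilde{\mathbb E}$ on polynomials in $x\in\mathbb R^p$ of degree at most $2d$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}x=0$, $\tilde{\mathbb E}xx^T=M$ and, whenever the degrees permit,*
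$$
\tilde{\mathbb E}[(x_i^2-\gamma_ix_i-1)q]=0,\qquad\tilde{\mathbb E}q^2\ge0,\qquad
|\tilde{\mathbb E}[(u^Tx)q^2]|\le C_{d,L}\|u\|\,\tilde{\mathbb E}q^2\quad(u\in\mathbb R^p).\tag{1}
$$

The proof constructs the cumulants of $\tilde{\mathbb E}$ one order at a time, and is deferred to the appendix. Below, $\mathbf D(s)$ is the diagonal matrix with diagonal $s$.

**Corollary 1.** *Fix $d$ and $L$, and let $p$ be sufficiently large. Suppose that $|b_i|,s_i\in[L^{-1},L]$ for all $i$, that $M$ is $L$-incoherent, and that $\sum_ib_i^2/(b_i^2+s_i^2)\le k-p/L$. Then $\nu_d\le f(b,\mathbf D(s)M\mathbf D(s))$.*

*Proof.* Apply Theorem 1, with $L^2$ in place of $L$, to $\gamma_i=s_i/b_i-b_i/s_i$. Substitute $\beta_i=b_i+s_ix_i$ and $z_i=b_i\beta_i/(b_i^2+s_i^2)$. The roots of $x^2-\gamma_ix-1$ are $-b_i/s_i$, where $\beta_i=z_i=0$, and $s_i/b_i$, where $z_i=1$. Hence the equality constraints hold. Also $k-\sum_iz_i=c-u^Tx$ with $c\ge p/L$ and $\|u\|\le\sqrt p$, so the last inequality in (1) gives the cardinality constraint. ∎

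## 3. Limiting value and recovery threshold for the Gaussian ensemble

Let $X$ have i.i.d. $N(0,1/n)$ entries, and let $y=X\beta^*+\sigma w$ with independent $w\sim N(0,I_n)$. We assume that
$$n/p\to\delta>0,\qquad k/p\to\kappa\in(0,1),$$
and that the empirical law of the deterministic vector $\beta^*$ converges in the Wasserstein distance $W_2$ to the law of a random variable $\theta$. The constants $\sigma,\rho\ge0$ are fixed, and either $\rho>0$ or $\delta>1$. This is the ensemble of [8, 19] with $X$ divided by $\sqrt n$ and $\beta$ multiplied by $\sqrt n$, so their ridge parameter is $n\rho$. We write "w.h.p." for "with probability tending to one".

For a random variable $v$ put $|v|_2=(\mathbb Ev^2)^{1/2}$. A vector in $\mathbb R^p$ is also viewed as a random variable, namely a uniformly chosen entry, so that $|v|_2=\|v\|/\sqrt p$.

Let $g\sim N(0,1)$ be independent of $\theta$. A pair of square integrable random variables $(b,s)$, defined jointly with $(\theta,g)$, is *admissible* if
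$$s\ge0\qquad\text{and}\qquad\mathbb E\frac{b^2}{b^2+s^2}\le\kappa .$$
Define
$$
\Phi(b)=\Big(\sqrt{\delta\sigma^2+\mathbb E(b-\theta)^2}-\frac{\mathbb E[gb]}{\sqrt\delta}\Big)_+^2,\qquad
\Psi(s)=\Big(\sqrt{\mathbb Es^2}-\frac{\mathbb Es}{\sqrt\delta}\Big)_+^2,
$$
$$
J(b,s)=\Phi(b)+\Psi(s)+\rho\,\mathbb E(b^2+s^2),\qquad V=\inf_{(b,s)\text{ admissible}}J(b,s).\tag{2}
$$

**Theorem 2.** *Let $\varepsilon>0$.*

1. *For every fixed $d$, w.h.p. $\nu_d\le(V+\varepsilon)p$.*
2. *There is a fixed $d$ such that w.h.p. $\nu_d\ge(V-\varepsilon)p$.*
3. *For every sufficiently large constant $L$, the value of* (DCL) *with the added constraint $\Sigma\preceq LI$ is w.h.p. within $\varepsilon p$ of $Vp$.*
4. *If $\sigma>0$, there is $c>0$ such that w.h.p. $\nu_{\ell0}\ge(V+c)p$.*

Thus, to leading order, all that the higher levels add to (DCL) is to exclude large eigenvalues of $B-bb^T$. With any noise they leave a gap proportional to $p$, however large $\delta$ is.

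For the recovery problem define
$$
\delta_*:=\sup\ \min\Big\{\frac{(\mathbb E[gb])_+^2}{\mathbb E(b-\theta)^2},\ \frac{(\mathbb Es)^2}{\mathbb Es^2}\Big\},\tag{3}
$$
where the supremum is over admissible pairs with $\mathbb Es^2>0$ and $\mathbb E(b^2+s^2)<\mathbb E\theta^2$. Recall that the Donoho–Tanner threshold for $\ell_1$ minimization [10] is
$$\delta_{\ell1}=\min_{\lambda\ge0}\big\{\kappa(1+\lambda^2)+(1-\kappa)\mathbb E(|g|-\lambda)_+^2\big\}.$$

**Theorem 3.** *Let $\sigma=0$, $\rho>0$, $k=\|\beta^*\|_0$ and $\kappa=\mathbb P(\theta\ne0)$. Let $\hat b=\tilde{\mathbb E}\beta$ for any level-$d$ solution with $\tilde{\mathbb E}f\le\nu_d+1$.*

1. *If $\delta<\delta_*$, there is $c>0$ such that for every fixed $\rho$ and $d$, w.h.p. $|\hat b-\beta^*|_2\ge c$.*
2. *If $\delta>\delta_*$ and $\varepsilon>0$, then for every sufficiently small $\rho$ and every fixed $d\ge d_0(\varepsilon,\rho)$, w.h.p. $|\hat b-\beta^*|_2\le\varepsilon$.*
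3. *If $\theta\in\{0,\pm1\}$, then $\delta_*<\delta_{\ell1}$, whereas* (PWG) *fails in the sense of part 1 for every $\delta<\delta_{\ell1}$.*

**Remark 1.** In part 2, one linear program turns $\hat b$ into $\beta^*$ exactly. Let $T$ index the $k$ largest $|\hat b_i|$, and minimize $\|\beta_{T^c}\|_1$ subject to $X\beta=y$.

Indeed $\delta_*\ge\kappa$, as one sees from $b=(1-t)\theta+Ctg1_{\theta\ne0}$ and a tiny constant $s$, with $C$ large and then $t$ small. The set $T$ misses at most $\varepsilon'p$ indices of the support, where $\varepsilon'\to0$ with $\varepsilon$. For a fixed such set, projecting out $X_T$ leaves an $(n-k)\times(p-k)$ Gaussian matrix. For small $\varepsilon'$, $\ell_1$ minimization with this matrix recovers all $\varepsilon'p$-sparse vectors with probability $1-e^{-cp}$, where $c=c(\delta,\kappa)>0$ [6]. This allows a union bound over all such sets.

**Remark 2.** The level needed in the positive statements depends on $\varepsilon$. For (DCL) alone we obtain the negative statements, but not its limiting value. We do not treat levels that grow with $p$.

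### 3.1 Lower bound by conditioning

We use Gordon's inequality [12] in the form of [21]. Let $G$, $h$, $g$ be a standard Gaussian matrix and two standard Gaussian vectors, all independent. For any set $K$ and function $\psi$,
$$
\mathbb P\big(\exists v\in K:\|Gv\|<\psi(v)\big)\le2\,\mathbb P\big(\exists v\in K:\|h\|\|v\|-g^Tv<\psi(v)\big).\tag{4}
$$
The events are unions of open sets, so the general case follows from that of finite $K$.

W.h.p. $\|X\|\le C$, $\|y\|^2\le Cp$ and $X^TX+\rho I\succeq I/C$, and therefore
$$\|b\|^2+\operatorname{tr}\Sigma=O(f(b,\Sigma)+p).\tag{5}$$
Let $V(t)$ be the infimum in (2) restricted to $|b-\theta|_2\ge t$. Thus $V(t)=V$ for $t\le0$.

**Lemma 1.** *Fix $C$, $t$ and $\varepsilon>0$. There is $\zeta>0$ such that w.h.p. all $b\in\mathbb R^p$ and $s\in\mathbb R^p_+$ with $|b|_2,|s|_2\le C$, $\sum_ib_i^2/(b_i^2+s_i^2)\le(1+\zeta)k$ and $|b-\beta^*|_2\ge t+\varepsilon$ satisfy*
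$$\|Xb-y\|^2/p+\Psi(s)+\rho(|b|_2^2+|s|_2^2)\ge V(t)-\varepsilon.$$

*Proof.* We have $Xb-y=Gv/\sqrt n$ with $G=[\sqrt nX,-w]$ and $v=(b-\beta^*,\sigma\sqrt n)$. By (4) we may replace $\|Xb-y\|^2/p$ by $(\|h\|\|v\|-g^Tv)_+^2/(np)$. Uniformly in $b$, this is $\Phi(b)+o(1)$, with $\Phi$ computed under the empirical law of $(\beta_i^*,g_i,b_i)$.

The empirical law of $(\beta_i^*,g_i)$ converges in $W_2$ to the law of $(\theta,g)$. An optimal coupling therefore defines $(b,s)$ jointly with $(\theta,g)$, and changes $\Phi$ and the distance to the signal by $o(1)$. Finally, multiply $b$ by an independent Bernoulli variable of mean $1/(1+2\zeta)$. This makes the pair admissible and moves $b$ by $O(\sqrt\zeta)$. ∎

**Lemma 2.** *Fix $C$ and $\varepsilon>0$. There is $\eta>0$ such that w.h.p. every $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le Cp$ and $\|\Sigma\|\le\eta p$ satisfies*
$$\langle X^TX,\Sigma\rangle\ge(\Psi(s)-\varepsilon)p,\qquad\text{where }s_i=\sqrt{\Sigma_{ii}}.$$

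*Proof.* Let $\alpha>0$ be small. Take an $\alpha$-net of the possible vectors $s$ in the norm $|\cdot|_2$, and add $\alpha$ to every entry. This gives $e^{O_\alpha(p)}$ vectors $r\ge\alpha$ such that each $s$ has $|s-r|_2\le2\alpha$ for some $r$. For this $r$,
$$\mathbb Er\le\mathbb Es+2\alpha,\qquad\mathbb E\frac{s^2}r=2\mathbb Es-\mathbb Er+\mathbb E\frac{(s-r)^2}r\le\mathbb Es+6\alpha.$$

Fix $r$. We have $g^Tv\le(\sum r_ig_i^2)^{1/2}(\sum v_i^2/r_i)^{1/2}$, and $\sum r_ig_i^2$ has variance $O(p)$. By (4), for large $p$ and with probability at least $1/2$,
$$\|Xv\|+(\mathbb Er/\delta)^{1/2}\Big(\sum v_i^2/r_i\Big)^{1/2}\ge(1-\alpha)\|v\|\qquad\text{for all }v.$$
Apply this to the columns of $\Sigma^{1/2}$ and use Minkowski's inequality. For all $\Sigma$ as in the lemma with $|s-r|_2\le2\alpha$, we get
$$p^{-1/2}\|X\Sigma^{1/2}\|_F-(1-\alpha)|s|_2+(\mathbb Es+6\alpha)/\sqrt\delta\ge0.$$

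The infimum of the left side over these $\Sigma$ is a $\sqrt{\eta/n}$-Lipschitz function of $\sqrt nX$. By Gaussian concentration it is below $-\alpha$ with probability at most $e^{-\alpha^2n/(2\eta)}$. For small $\eta$, a union bound over $r$ finishes the proof. ∎

For a level-1 solution, let $c_i\in\mathbb R^p$ be the covariance of $\beta$ with $z_i$.

**Lemma 3.** *Fix $t$ and $\varepsilon>0$. There is $\zeta'>0$ such that w.h.p. every level-1 solution with $\max_i\|c_i\|^2\le\zeta'p$ and $|\tilde{\mathbb E}\beta-\beta^*|_2\ge t+\varepsilon$ has $\tilde{\mathbb E}f\ge(V(t)-\varepsilon)p$.*

*Proof.* Let $b,\Sigma$ be the mean and covariance of $\beta$, and let $\bar z=\tilde{\mathbb E}z\in[0,1]^p$. By (5) we may assume $\|b\|^2+\operatorname{tr}\Sigma\le Cp$. Take $\zeta$ and $\eta$ from Lemmas 1 and 2, applied with $\varepsilon/3$.

Let $P$ project on the eigenvectors of $\Sigma$ with eigenvalue above $\eta p$, so that $\operatorname{tr}P\le C/\eta$. Put $\Sigma'=(I-P)\Sigma\preceq\Sigma$, $s_i^2=\Sigma'_{ii}$ and $e_i=|(Pc_i)_i|$. Then
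$$\sum_i e_i^2\le\sum_iP_{ii}\|c_i\|^2\le C\zeta'p/\eta .$$
Since $(c_i)_i=b_i(1-\bar z_i)$, Cauchy–Schwarz for $((I-P)\beta)_i$ and $z_i$ gives
$$|b_i|(1-\bar z_i)\le s_i\sqrt{\bar z_i(1-\bar z_i)}+e_i.$$

Whenever $\bar z_i\le1/(1+\zeta)$, move $b_i$ toward zero by $e_i(1+\zeta)/\zeta$, stopping at zero. The resulting vector $b'$ satisfies $b_i'^2/(b_i'^2+s_i^2)\le(1+\zeta)\bar z_i$ for every $i$. Moreover $|b'-b|_2$ is arbitrarily small if $\zeta'$ is small. Hence $f(b,\Sigma)\ge f(b',\Sigma')-\varepsilon p/3$, and Lemmas 1 and 2 apply to $(b',\Sigma')$. ∎

*Proof of Theorem 2, part 2.* We use the conditioning argument of [2, 20]. Consider a level-$d$ solution with $\tilde{\mathbb E}f\le\|y\|^2+1$. If $0<\bar z_i<1$, then $\tilde{\mathbb E}[z_i\,\cdot\,]/\bar z_i$ and $\tilde{\mathbb E}[(1-z_i)\,\cdot\,]/(1-\bar z_i)$ are level-$(d-1)$ solutions. Passing to them with probabilities $\bar z_i$ and $1-\bar z_i$ moves the mean of $\beta$ by a martingale increment with second moment
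$$\|c_i\|^2/(\bar z_i(1-\bar z_i))\ge\|c_i\|^2 .$$

Do this $d-1$ times, always with an index maximizing $\|c_i\|$, and do nothing if that maximum is zero. The second moments of the increments sum to at most $\tilde{\mathbb E}\|\beta\|^2=O(p)$. So at some stage the average of $\max_i\|c_i\|^2$ is $O(p/d)$. Markov's inequality gives the following.

(∗) *On quadratic polynomials, $\tilde{\mathbb E}$ is a mixture of level-1 solutions, and those with $\max_i\|c_i\|^2>\zeta'p$ have total weight $O(1/(\zeta'd))$.*

Every component has a nonnegative objective. Lemma 3 with $t=-\varepsilon$ now gives part 2 for large $d$. ∎

The lower bound in part 3 follows directly from (5) and Lemmas 1 and 2.

### 3.2 Upper bound by message passing

Let $\xi=(\theta,\chi)$ be a square integrable random vector independent of $g$. We realize it by vectors $\xi_i=(\beta_i^*,\chi_i)$, independent of $(X,w)$, whose empirical law converges in $W_2$. For $b=\phi(\xi,g)$ with $|b-\theta|_2>0$, set
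$$
\tau^2=\sigma^2+\frac{\mathbb E(b-\theta)^2}\delta,\qquad\omega=\frac{\mathbb E[gb]}{\delta\tau},\qquad
\Gamma(t)=\frac1{\tau^2}\Big(\sigma^2+\frac{\mathbb E[(\phi(\xi,g)-\theta)(\phi(\xi,g')-\theta)]}\delta\Big),
$$
where $g,g'$ are standard normal with correlation $t$. Then $\Phi(b)=\delta\tau^2(1-\omega)_+^2$. By the Hermite expansion, $\Gamma$ is a power series with nonnegative coefficients, and $\Gamma(1)=1$.

Consider the approximate message passing iteration
$$
b_i^j=\phi(\xi_i,h_i^j),\qquad r^j=y-Xb^j+\omega r^{j-1},\qquad h^{j+1}=(X^Tr^j+b^j-\beta^*)/\tau,\tag{6}
$$
started from $r^{-1}=0$ and an independent $h^0\sim N(0,I_p)$. It may use $\beta^*$, since it only serves to exhibit a feasible point. The next lemma follows the convergence argument of [3, 5].

**Lemma 4.** *Let $\phi$ be continuous, of linear growth, and Lipschitz in $g$ uniformly in $\xi$. Suppose that $\Gamma(t)>t$ on $[0,1)$. For each fixed $j$, the empirical law of $(\xi_i,h_i^j)$ converges in $W_2$, in probability, to the law of $(\xi,g)$. For each $\varepsilon>0$ there is a fixed $j$ such that w.h.p.*
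$$\|Xb^j-y\|^2\le(\delta\tau^2(1-\omega)^2+\varepsilon)p.$$

*Proof.* We apply state evolution [4, Theorem 1 and Corollary 2] with the nonlinearities $u\mapsto\phi(\xi,u/\tau)-\beta^*$ and $v\mapsto\sigma w-v$. It states that the empirical law of $(\xi_i,h_i^0,\dots,h_i^j)$ converges to that of $(\xi,g^0,\dots,g^j)$. Here $(g^l)$ is a centered Gaussian sequence independent of $\xi$, the variable $g^0$ is independent of the later ones, and
$$\tau^2\,\mathbb E[g^{j+1}g^{l+1}]=\lim\frac{\langle r^j,r^l\rangle}n=\sigma^2+\frac{\mathbb E[(\phi(\xi,g^j)-\theta)(\phi(\xi,g^l)-\theta)]}\delta .$$

Thus every $g^j$ has variance one. The numbers $t_j=\mathbb E[g^jg^{j+1}]$ satisfy $t_0=0$ and $t_{j+1}=\Gamma(t_j)$, so they increase to $1$. Also $\|r^j\|^2/n\to\tau^2$ and $\|r^j-r^{j-1}\|^2/n\to2\tau^2(1-t_j)$. It remains to write $y-Xb^j=(1-\omega)r^j+\omega(r^j-r^{j-1})$. ∎

The condition on $\Gamma$ may fail. The key observation is that the part of $b$ responsible for the failure can be moved into $s$ at no cost. This is why the lower bound of Section 3.1 is attained.

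**Lemma 5.** *Let $b=\phi(\xi,g)$ and $s=\psi(\xi,g)\ge0$ be square integrable, with $\Gamma(0)>0$. Let $t_*\in(0,1]$ be the least fixed point of $\Gamma$. Write $g=\sqrt{t_*}\,g_1+\sqrt{1-t_*}\,g_2$ with independent standard normal $g_1,g_2$, let $\mathbb E_2$ integrate over $g_2$, and put*
$$\bar b=\mathbb E_2b,\qquad e=(\mathbb E_2(b-\bar b)^2)^{1/2},\qquad\bar s=(\mathbb E_2s^2+e^2)^{1/2}.$$
*With $g_1$ in the role of $g$, the new pair has the same $\omega$, its function $\bar\Gamma$ satisfies $\bar\Gamma(t)>t$ on $[0,1)$, and*
$$\mathbb E\frac{\bar b^2}{\bar b^2+\bar s^2}\le\mathbb E\frac{b^2}{b^2+s^2},\qquad\Phi(\bar b)\le\Phi(b),\qquad J(\bar b,\bar s)\le J(b,s).$$
*The last inequality is strict if $t_*<1$, $\omega<1$ and $\phi$ is not almost surely affine in $g$.*

*Proof.* We have $\bar b^2+\bar s^2=\mathbb E_2(b^2+s^2)$. So the ridge term is unchanged, and the first inequality follows from the convexity of $(b,B)\mapsto b^2/B$.

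By the definition of $\Gamma$, the new value of $\tau^2$ is $\tau^2\Gamma(t_*)=t_*\tau^2$, and $\bar\Gamma(t)=\Gamma(t_*t)/t_*>t$ for $t<1$. Since $\mathbb E[g_1\bar b]=\sqrt{t_*}\,\mathbb E[gb]$, the value of $\omega$ is unchanged and $\Phi(\bar b)=t_*\Phi(b)$.

Next, $\mathbb Ee^2=(1-t_*)\delta\tau^2$, and Cauchy–Schwarz in $g_2$ gives
$$\mathbb Ee\ge\mathbb E[g_2b]=\sqrt{1-t_*}\,\omega\delta\tau .$$
Hence $\Psi(e)\le(1-t_*)\Phi(b)$, strictly under the stated conditions.

By Jensen's inequality, $\Psi((\mathbb E_2s^2)^{1/2})\le\Psi(s)$. It therefore suffices to show that $\Psi((s_1^2+s_2^2)^{1/2})\le\Psi(s_1)+\Psi(s_2)$ for nonnegative $s_1,s_2$. Put $u=(|s_1|_2,|s_2|_2)$ and $v=(\mathbb Es_1,\mathbb Es_2)/\sqrt\delta$. By Jensen's inequality again, the left side is at most $(\|u\|-\|v\|)_+^2\le\|(u-v)_+\|^2$, which is the right side. ∎

Given $q_1,\dots,q_m>0$, fix group sizes $p/m+O(1)$ that sum to $p$. Call $s\in\mathbb R^p$ *balanced* if the indices can be split into groups of these sizes with $s_i=q_l$ on group $l$.

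**Lemma 6.** *For every $\varepsilon>0$ there is $L$ such that w.h.p. every balanced $s$ has an $L$-incoherent $M$ with*
$$\langle X^TX,\mathbf D(s)M\mathbf D(s)\rangle\le(\Psi(s)+\varepsilon)p.$$

*Proof.* First fix $s$. Run (6) with zero signal and zero noise, using $\phi=s(\sqrt a\,g+\sqrt{1-a}\,\chi)$, where $\chi$ is standard normal and $0\le a<1$. Here $\Gamma(t)=at+1-a>t$ for $t<1$. Also
$$\delta\tau^2(1-\omega)^2=(|s|_2-\sqrt{a/\delta}\,\mathbb Es)^2,$$
whose infimum over $a$ is $\Psi(s)$. By Lemma 4, some choice of $a$ and $j$ gives $\|Xb^j\|^2\le(\Psi(s)+\varepsilon/4)p$ w.h.p.

The iteration is linear, so $b^j=P_1\chi+P_2h^0$, where $P_1,P_2$ are fixed polynomials in $X^TX$ and $\mathbf D(s)$. Thus $\Sigma=\mathbb E[b^j(b^j)^T\mid X]$ has norm $O(1)$ w.h.p. Given such an $X$, a quadratic form in $b^j$ with a bounded matrix has variance $O(p)$. It follows that w.h.p. $\langle X^TX,\Sigma\rangle\le(\Psi(s)+\varepsilon/3)p$, and that the average of $\Sigma_{ii}$ over group $l$ tends to $q_l^2$.

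The law of $\Sigma$ is invariant under conjugation by independent uniform rotations of the groups. Each entry of the conjugated matrix is a $2\|\Sigma\|$-Lipschitz function of the rotations. Its mean is zero off the diagonal, and is the group average on the diagonal. Concentration on the rotation groups gives, w.h.p.,
$$\max_{i\ne l}|\Sigma_{il}|\le p^{-0.4},\qquad\max_i|\Sigma_{ii}-s_i^2|=o(1).$$
Let $M_0$ be the correlation matrix of $\Sigma$, and let $M=(1-\alpha)M_0+\alpha I$ for a small constant $\alpha$. This proves the claim for the fixed $s$, with $\varepsilon/2$ in place of $\varepsilon$.

Finally, the minimum of $p^{-1/2}\|X\mathbf D(s)M^{1/2}\|_F$ over $L$-incoherent $M$ is an $O(1/p)$-Lipschitz function of $\sqrt nX$. It exceeds its median by a given constant with probability $e^{-\Omega(p^2)}$. Its law is the same for all balanced $s$, and there are at most $m^p$ of them. ∎

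*Proof of Theorem 2, parts 1 and 3.* Take an admissible pair with $J\le V+\varepsilon$, and represent it as a function of $\theta$, $g$ and an independent uniform variable $\chi$. Add a small constant $c>0$ to $s$. The cardinality constraint then holds strictly, and $b^2/(b^2+s^2)$ is Lipschitz on $\{s\ge c\}$. By approximation in $L^2$ we may assume that $\phi$ and $\psi\ge c$ are bounded and Lipschitz, and that $\mathbb Eb\ne\mathbb E\theta$. The last condition gives $\Gamma(0)>0$.

If $\omega>1$, replace the argument $g$ by $\omega^{-1}g+(1-\omega^{-2})^{1/2}\chi'$, where $\chi'$ is a new standard normal coordinate of $\xi$. This leaves $J$ unchanged and makes $\omega=1$. So we may assume $\omega\le1$.

Apply Lemma 5 and then Lemma 4, and evaluate $\bar b$ and $\bar s$ at $(\xi_i,h_i^j)$. We obtain vectors $b,s\in\mathbb R^p$ with bounded entries, whose empirical law tends to that of $(\bar b,\bar s)$, and w.h.p. $\|Xb-y\|^2\le(\Phi(\bar b)+\varepsilon)p$.

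We make two more changes, both arbitrarily small in $|\cdot|_2$. First, move the entries of $b$ so that they are bounded away from zero. Second, sort $s$ into $m$ groups and replace its entries by the corresponding quantiles of $\bar s$, which makes it balanced. The cardinality constraint still has slack proportional to $p$.

Lemma 6 now gives $\Sigma=\mathbf D(s)M\mathbf D(s)$ with $\|\Sigma\|=O(1)$ and $f(b,\Sigma)\le(V+O(\varepsilon))p$. This completes part 3, and Corollary 1 gives part 1. ∎

### 3.3 The integrality gap

*Proof of Theorem 2, part 4.* Let $V_0=\inf\{J(b,0):\mathbb P(b\ne0)\le\kappa\}$. The proof of Lemma 1 with $s=0$ gives $\nu_{\ell0}\ge(V_0-o(1))p$ w.h.p. We show that $V<V_0$.

A minimizing sequence for $V_0$ is bounded in $L^2$, because $\rho>0$ or $\delta>1$. Pass to a weak limit of the laws of $(\theta,g,b)$. Then $\mathbb E[\theta b]$ and $\mathbb E[gb]$ converge, while $\mathbb Eb^2$ and $\mathbb P(b\ne0)$ are lower semicontinuous. Hence a minimizer $b$ exists.

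The feasible laws form a convex set, and $J(b,0)$ is a $C^1$ function of $\mathbb Eb^2$, $\mathbb E[\theta b]$ and $\mathbb E[gb]$. So $b$ also minimizes the linearization
$$\mathbb E[(\mu+\rho)b^2-2\mu bx],\qquad x=\theta+\tau g,\quad\mu=(1-\omega)_+,$$
with $\tau,\omega$ frozen at the minimizer. We have $\mu>0$. Indeed, if $\delta>1$ then $\omega\le\delta^{-1/2}<1$. If $\rho>0$, then $\mu=0$ would force $b=0$ and thus $\omega=0$, a contradiction. It follows that
$$b=\frac\mu{\mu+\rho}\,x\,1_{|x|>\lambda},\qquad\text{where }\lambda>0\text{ and }\mathbb P(|x|>\lambda)=\kappa.$$

For each $\theta$ this function of $g$ has a jump, so its normalized Hermite coefficients satisfy $\sum_jj\,\hat b_j(\theta)^2=\infty$. Thus $\Gamma'(1-)=\infty$, and $\Gamma(t)<t$ near $1$. Since $\sigma>0$ gives $\Gamma(0)>0$, we have $0<t_*<1$. The strict form of Lemma 5 yields $V<V_0$. ∎

### 3.4 The recovery threshold

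*Proof of Theorem 3, part 1.* If $\delta<\delta_*$, some admissible pair has $\Phi=\Psi=0$ and $\mathbb E(b^2+s^2)=\mathbb E\theta^2-2c'$ with $c'>0$. Since $\rho\|\hat b\|^2\le\tilde{\mathbb E}f$, Theorem 2 gives $|\hat b|_2^2\le\mathbb E\theta^2-c'$ w.h.p. On the other hand $|\beta^*|_2^2\to\mathbb E\theta^2$. ∎

*Proof of part 2.* We first show that for each $t>0$ there is $c(t)\in(0,1]$ with
$$\liminf_{\rho\to0}V(t)/\rho\ge\mathbb E\theta^2+c(t).\tag{7}$$
If $\delta>1$, this is clear from $\Phi(b)\ge(1-\delta^{-1/2})^2|b-\theta|_2^2$. Otherwise fix $\delta'\in(\delta_*,\delta)$, so that $\delta'<1$. Consider an admissible pair with $|b-\theta|_2\ge t$ and $J\le\rho(\mathbb E\theta^2+1)$. It is bounded in $L^2$, and
$$\mathbb E[gb]\ge\sqrt\delta\,|b-\theta|_2-O(\sqrt\rho),\qquad\mathbb Es\ge\sqrt\delta\,|s|_2-O(\sqrt\rho).$$
The pair $(1-a)(b,s+C\sqrt\rho)$ is admissible. If $C$ is large, $a=a(t)>0$ is small and $\rho$ is small, both of its ratios in (3) are at least $\delta'>\delta_*$. Hence $(1-a)^2\,\mathbb E[b^2+(s+C\sqrt\rho)^2]\ge\mathbb E\theta^2$, which proves (7).

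Pairs with $|b-\theta|_2<t$ have $J\ge\rho(|\theta|_2-t)_+^2$. Letting $t\to0$, we also get $\liminf_{\rho\to0}V/\rho\ge\mathbb E\theta^2$.

Now let $t=\varepsilon/4$ and $\alpha>0$. For small $\rho$ we have
$$V\ge\rho(\mathbb E\theta^2-\alpha),\qquad V(t)\ge\rho(\mathbb E\theta^2+c(t)/2),$$
while $\tilde{\mathbb E}f\le f(\beta^*)+1=\rho(\mathbb E\theta^2+o(1))p$. Decompose $\tilde{\mathbb E}$ as in (∗), with $d$ so large that the exceptional weight is at most $\alpha$. Apply Lemma 3 to the other components, with accuracy $\min(t,\rho\alpha)$, once for $V$ and once for $V(t)$.

Comparing objectives shows that the components whose mean is at distance at least $2t$ from $\beta^*$ have weight $O(\alpha/c(t))$. Since $\tilde{\mathbb E}\|\beta\|^2\le\|\beta^*\|^2+1/\rho$, Cauchy–Schwarz gives $|\hat b-\beta^*|_2\le2t+O(\sqrt{\alpha/c(t)})$. This is at most $\varepsilon$ for small $\alpha$. ∎

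*Proof of part 3.* Let $\lambda>0$ attain $\delta_{\ell1}$, so that $\lambda\kappa=(1-\kappa)\mathbb E(|g|-\lambda)_+$. Let $S=\{\theta\ne0\}$. Put $u=\theta$ on $S$, let $u$ be $g/\lambda$ clipped to $[-1,1]$ off $S$, and set $v_0=g-\lambda u$. Then $\mathbb E[uv_0]=0$, and Gaussian integration by parts gives
$$\delta_{\ell1}=\mathbb Ev_0^2=\mathbb E[gv_0]=\mathbb P(v_0\ne0).$$

For a pair allowed in (3), write $B=b^2+s^2$, $v=b-\theta$ and $t=|v|_2\le2$. Since $\mathbb E[B+b^2/B]\le2\kappa$,
$$R:=\mathbb E(\sqrt B-|b|/\sqrt B)^2+2\mathbb E(|b|-ub)\le-2\mathbb E[uv].$$
Both terms of $R$ are nonnegative, and $\mathbb E[gb]=\mathbb E[gv]\le\mathbb E[v_0v]-\lambda R/2$.

Suppose that $\delta_*\ge\delta_{\ell1}$, and take a maximizing sequence in (3). The last inequality forces $R/t\to0$ and $|v/t-\hat v|_2\to0$, where $\hat v=v_0/|v_0|_2$. If $t\to t_0>0$ along a subsequence, then $\mathbb E(|b|-ub)$ has a positive limit, because $\theta(\theta+t_0\hat v)<0$ with positive probability. So $t\to0$.

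Off $S$ we have $b=v$. The number $\sqrt{|b|}$ lies between $\sqrt B$ and $|b|/\sqrt B$, and $|\sqrt B-s|\le|b|$. Therefore
$$|(s-\sqrt{|v|})1_{S^c}|_2\le\sqrt R+t=o(\sqrt t),$$
and $s1_{S^c}/\sqrt t$ converges in $L^2$ to $r=\sqrt{|\hat v|}\,1_{S^c}$. By Cauchy–Schwarz,
$$\frac{(\mathbb Es)^2}{\mathbb Es^2}\le\kappa+\frac{(\mathbb E[s1_{S^c}])^2}{\mathbb E[s^21_{S^c}]}\longrightarrow\kappa+\frac{(\mathbb Er)^2}{\mathbb Er^2}<\kappa+\mathbb P(r\ne0)=\delta_{\ell1}.$$
The inequality is strict because $r$ is not constant on its support. This contradiction proves $\delta_*<\delta_{\ell1}$.

For (PWG), the construction of Section 3.2 with $\Psi$ omitted gives $\nu_{PWG}\le(\Phi(b)+\rho\mathbb EB+o(1))p$ w.h.p., for any admissible pair. Take $b=\theta+t(v_0-\alpha\theta)$, with $B=b^2/(1-t\lambda)$ on $S$ and $B=\max(|b|,b^2)$ off $S$. Then
$$\mathbb E[b^2/B]\le\kappa(1-t\lambda)+t\lambda\kappa=\kappa,\qquad\mathbb EB=\kappa-2t\alpha\kappa+O(t^2).$$
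If $\delta<\delta_{\ell1}$ and $\alpha>0$ is small, then $\Phi(b)=0$. For small $t>0$ we conclude as in part 1. ∎

## Appendix

**Proof of Theorem 1.** The idea of testing positivity on harmonic tensors is due to Kunisky [16]. In place of his explicit formula for the moments, we take at each order the cumulant of least norm that satisfies the constraints.

Put $\eta=p^{-1/L}$. Implied constants depend only on $d$ and $L$. Let $a_1,\dots,a_p$ be the columns of $M^{1/2}$, a basis of unit vectors of $H=\mathbb R^p$. We identify $a_i$ with the variable $x_i$, so that a tensor in $H^{\otimes j}$ defines a form of degree $j$. The $j$ positions of a tensor are its *slots*, $\|\cdot\|$ is its Euclidean norm, and $A_i$ contracts one slot with $a_i$. The bounds on $M$ give
$$
\sum_i\|A_iF\|^2\le L\|F\|^2,\qquad L^{-1}\sum_i\|F_i\|^2\le\Big\|\sum_ia_i\otimes F_i\Big\|^2\le L\sum_i\|F_i\|^2.\tag{8}
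$$

For a pair $e$ of slots, let $\Pi_e$ be the orthogonal projection onto the tensors $\sum_ia_i\otimes a_i\otimes F_i$, with $a_i\otimes a_i$ placed in $e$. Let $\mathcal I_j\subseteq H^{\otimes j}$ be the sum of the ranges of the $\Pi_e$. A tensor is *harmonic* if it is orthogonal to $\mathcal I_j$, that is, if $A_iA_i$ annihilates it for every $i$ and every pair of slots. Tensors of order $0$ or $1$ are harmonic.

*Step 1: the projections almost commute.* The tensors $a_i\otimes a_i$ have Gram matrix $N=M\circ M$, and $L^{-1}I\preceq N\preceq LI$. Let $w_i=\sum_l(N^{-1})_{il}\,a_l\otimes a_l$ be the dual basis. Then $\Pi_eT=\sum_iw_i\otimes A_iA_iT$, and
$$\|w_i-a_i\otimes a_i\|^2=\big((I-N)N^{-1}(I-N)\big)_{ii}\le L\sum_{l\ne i}M_{il}^4\le L^2\eta^2.\tag{9}$$

The space $\mathcal I_j$ is spanned by the tensors $a_{i_1}\otimes\dots\otimes a_{i_j}$ with a repeated index. Grouping these, we can write any $T\in\mathcal I_j$ as $\sum_eT_e$ with $\Pi_eT_e=T_e$ and $\|T_e\|\le L^j\|T\|$. Since $\|T\|^2=\sum_e\langle\Pi_eT,T_e\rangle$,
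$$\|T\|\le L^j\sum_e\|\Pi_eT\|\qquad(T\in\mathcal I_j).\tag{10}$$

Projections for disjoint pairs commute. Let $e=\{1,2\}$ and $e'=\{2,3\}$. Take $T=\sum_i(a_i\otimes a_i)_e\otimes F_i$ and $T'=\sum_l(a_l\otimes a_l)_{e'}\otimes G_l$. Contracting slot 3 of $F_i$ and slot 1 of $G_l$, and using (8),
$$\langle T,T'\rangle=\sum_{i,l}M_{il}\langle A_lF_i,A_iG_l\rangle=\sum_i\langle A_iF_i,A_iG_i\rangle+O(\eta\|T\|\|T'\|).$$
Let $U$ be the space of tensors $\sum_ia_i^{\otimes3}\otimes R_i$, which lies in both ranges. If $T'\perp U$, the choice $F_i=a_i\otimes A_iG_i$ shows that $\sum_i\|A_iG_i\|^2=O(\eta^2\|T'\|^2)$. The same identity then gives $\|\Pi_eT'\|=O(\eta\|T'\|)$. Hence $\Pi_e\Pi_{e'}$ and its adjoint are within $O(\eta)$ of the projection onto $U$. So all commutators have norm $O(\eta)$.

Let $Q=\prod_e(I-\Pi_e)$, in any fixed order. It fixes harmonic tensors, preserves $\mathcal I_j$, and satisfies $\|\Pi_eQ\|=O(\eta)$. By (10) it has norm $O(\eta)$ on $\mathcal I_j$. So there is a constant $m$ such that, for all $j\le2d$,
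$$\|Q^mT\|\le p^{-j}\eta\|T\|\qquad(T\in\mathcal I_j).\tag{11}$$

*Step 2: their action on products.* A *product* is a tensor $F\otimes G$ with $\|F\|,\|G\|\le1$, where $F$ and $G$ occupy complementary nonempty sets of slots. Let $\|\cdot\|_\vee$ be the norm whose unit ball is the convex hull of all products. We use two special kinds of product.

- A *harmonic product* is one in which $F$ and $G$ are both harmonic.
- A *pinned product* has the form $(a_i\otimes F)\otimes(a_i\otimes G)$, where $F$ and $G$ are harmonic, have norm at most one, and are annihilated by $A_i$ in each slot. Here $F$ or $G$ may have order zero.

Let $j\ge3$. If $e$ lies within one factor, $\Pi_e$ maps a product to a product, and a harmonic product to zero. Otherwise
$$\Pi_e(F\otimes G)=\sum_iw_i\otimes A_iF\otimes A_iG,\qquad\sum_i\|A_iF\|\|A_iG\|\le L.\tag{12}$$
Thus $\Pi_e$ is bounded for $\|\cdot\|_\vee$. By (9) and (12), it maps a harmonic product to a combination of pinned products with absolute coefficient sum $O(1)$, up to an error $O(\eta)$ in $\|\cdot\|_\vee$.

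Conversely, consider the factor $a_i\otimes F$ of a pinned product. Its image under $\Pi_e$ is either zero or $\sum_{l\ne i}M_{il}\,w_l\otimes A_lF$, which has norm $O(\eta)$. By (10), this factor is within $O(\eta)$ of its harmonic part. So a pinned product is within $O(\eta)$ of a harmonic product in $\|\cdot\|_\vee$. Induction on the number of projections gives the following.

(P) *Any nonempty composition of boundedly many $\Pi_e$ maps a harmonic product to a combination of pinned products with absolute coefficient sum $O(1)$, up to an error $O(\eta)$ in $\|\cdot\|_\vee$.*

*Step 3: the cumulants.* We specify $\tilde{\mathbb E}$ by symmetric tensors $K_j\in H^{\otimes j}$, $j\le2d$, through the formal identity
$$\tilde{\mathbb E}e^t=e^{K(t)},\qquad K(t)=\sum_j\langle K_j,t^{\otimes j}\rangle/j!,\qquad t\in H,$$
understood up to degree $2d$. Take $K_1=0$ and $K_2=I$, so that $\tilde{\mathbb E}x=0$ and $\tilde{\mathbb E}xx^T=M$.

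With $\partial_i$ the derivative along $a_i$, the equality constraints in (1) read $\partial_i^2K+(\partial_iK)^2=1+\gamma_i\partial_iK$ up to degree $2d-2$. Writing $K_j^i=A_iK_j$, this means that for $3\le j\le2d$,
$$A_iA_iK_j=Y_i:=\gamma_iK_{j-1}^i-\sum_EK_{|E|+1}^i\otimes K_{|E^c|+1}^i,\tag{13}$$
where $E$ ranges over the nonempty proper subsets of the remaining $j-2$ slots.

Given the lower cumulants, (13) has a symmetric solution. To obtain one, assign arbitrary values to the multilinear monomials of degree $j$, and reduce all other monomials by $x_i^2=1+\gamma_ix_i$. We define $K_j$ as the orthogonal projection of this solution onto $\mathcal I_j$. It is still symmetric and still solves (13).

We prove two bounds by induction on $j$.

(a) For $j\ge2$, $\langle K_j,T\rangle=O(1)$ for every product $T$.

(b) For $j\ge3$, $\langle K_j,T\rangle=O(\eta)$ for every harmonic product $T$.

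Equivalently, whenever the slots of $K_j$ are split into nonempty sets of row and column slots, the resulting matrix has operator norm $O(1)$. Its compression to harmonic tensors on both sides has norm $O(\eta)$ if $j\ge3$.

The case $j=2$ is clear, so let $j\ge3$. By induction, $Y_i$ is a sum of $O(1)$ terms $K_r^i\otimes R_i$ with $2\le r<j$ and $\|R_i\|=O(1)$. In the terms of (13) with two cumulants, either one may play the role of $K_r^i$. We first show that
$$\langle K_j,\Pi_e(F\otimes G)\rangle=O(1)\qquad\text{for every product }F\otimes G.\tag{14}$$

Suppose that $e$ meets both factors. The contraction of $K_j$ with $w_l$ is $\sum_i(N^{-1})_{li}Y_i$. Each of its terms is obtained by applying the bounded matrix $K_r$ to the first slot of $\sum_i(N^{-1})_{li}\,a_i\otimes R_i$. By (8) it has norm $O(1)$, and (12) gives (14).

Suppose instead that $e$ lies within $F$, and write $\Pi_eF=\sum_ia_i\otimes a_i\otimes F_i$ with $\sum\|F_i\|^2\le L$. The left side of (14) is $\sum_i\langle Y_i,F_i\otimes G\rangle$. In each term choose $K_r^i$ to share a slot with $G$. Contracting $K_r$ with $G$ along their common slots gives a tensor $G'$ of norm $O(1)$ that does not depend on $i$. The term contributes at most $\sum_i\|A_iG'\|\|R_i\|\|F_i\|=O(1)$. This proves (14).

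By (14), all entries of $\Pi_eK_j$ in the standard basis are $O(1)$, so $\|K_j\|=O(p^{j/2})$ by (10). Since $K_j\in\mathcal I_j$, (11) gives, for every product $T$,
$$\langle K_j,T\rangle=\langle K_j,(I-Q^m)T\rangle+O(\eta).$$
The operator $I-Q^m$ is a signed sum of $O(1)$ nonempty compositions of boundedly many $\Pi_e$. Hence (14) and the boundedness of $\Pi_e$ for $\|\cdot\|_\vee$ prove (a).

By (a) and (P), it suffices for (b) to bound $K_j$ on a pinned product $(a_i\otimes F)\otimes(a_i\otimes G)$, where its value is $\langle Y_i,F\otimes G\rangle$. Consider a term $K_r^i\otimes R_i$. By the symmetry between $F$ and $G$, we may assume that $K_r^i$ shares a slot with $G$.

If $r=2$, the term vanishes, because $K_2^i=a_i$ and $A_iG=0$. If $r\ge3$, view $K_r$ as a matrix whose column slots are those shared with $G$, and whose row slots are those shared with $a_i\otimes F$. Replacing $a_i\otimes F$ by its harmonic part costs $O(\eta)$, by (a). A harmonic tensor is harmonic in every subset of its slots. So by (b) for $K_r$, contracting $K_r$ with these two tensors leaves a tensor of norm $O(\eta)$. Its inner product with $R_i$ is $O(\eta)$, which proves (b).

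*Step 4: positivity.* For a symmetric tensor $F$, define the Wick polynomial $W(F)$ by linearity and
$$\sum_jW(t^{\otimes j})/j!=e^{t-K(t)}.$$
Thus $W(F)$ is the form defined by $F$, plus terms of lower degree. The identity
$$\tilde{\mathbb E}[e^{t-K(t)}e^{t'-K(t')}]=e^{K(t+t')-K(t)-K(t')}\tag{15}$$
gives
$$\tilde{\mathbb E}[W(F)W(G)]=\sum_\pi\Big\langle\bigotimes_{E\in\pi}K_{|E|},\ F\otimes G\Big\rangle,$$
where $\pi$ ranges over the partitions of the slots in which every block meets both $F$ and $G$.

Let $F$ and $G$ be symmetric and harmonic. Partitions into pairs occur only if both have the same order $j$, and then they contribute $j!\langle F,G\rangle$. Any other partition gives a tensor product of matrices of norm $O(1)$, one of which has norm $O(\eta)$ on harmonic tensors. It contributes $O(\eta\|F\|\|G\|)$.

Every polynomial $q$ of degree $r\le d$ can be written as
$$q=\sum_{j\le r}W(F_j)+\sum_i(x_i^2-\gamma_ix_i-1)q_i,\qquad\deg q_i\le r-2,$$
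with $F_j$ symmetric and harmonic. To see this, split the leading symmetric tensor of $q$ into its harmonic part and its part in $\mathcal I_r$. The latter defines a form $\sum_ix_i^2q_i$. Subtract the corresponding terms and induct on $r$.

The second sum does not affect $\tilde{\mathbb E}q^2$. Therefore, for large $p$,
$$\tilde{\mathbb E}q^2=(1+O(\eta))\sum_jj!\,\|F_j\|^2\ge\tfrac12\sum_j\|F_j\|^2.$$

Finally, let $\deg q\le d-1$ and $\ell=\sum_iu_ia_i$, so that $\|\ell\|\le\sqrt L\|u\|$. Inserting the factor $u^Tx$ on the left of (15) multiplies the right side by $(\partial_\ell K)(t+t')$. This adds one block, carrying some $K_r$ contracted with $\ell$. By (a), that tensor has Euclidean norm $O(\|u\|)$, which bounds its operator norm however its slots are divided between $F$ and $G$. Hence
$$|\tilde{\mathbb E}[(u^Tx)q^2]|=O(\|u\|)\sum_j\|F_j\|^2=O(\|u\|)\,\tilde{\mathbb E}q^2 .\qquad∎$$
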